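# Two-Step Reweighted Basis Pursuit Beyond the Weak Threshold: Structured Matrices and Arbitrary Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khajehnejad, Xu, Avestimehr and Hassibi proved that one reweighting step raises the weak threshold of $\ell_1$ minimization when the matrix is Gaussian and the amplitude density has a nonzero derivative of some order at the origin. We prove that the same algorithm exceeds the Donoho–Tanner threshold for randomly subsampled Hadamard, cosine and real Fourier matrices, equiangular tight frames, and unions of mutually unbiased bases. The amplitudes are arbitrary, so $\pm1$ signals are included. These matrices can have null vectors with only $O(\sqrt n)$ nonzero entries, which rules out any uniform null space property at linear sparsity. We also prove a threshold improvement for a much wider class of deterministic matrices, whose $\ell_1$ thresholds need not be known, whenever the origin lies in the support of the amplitude distribution. The main tool is a symmetrization showing that a null vector which nearly defeats $\ell_1$ minimization has little mass in its large entries.

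## 1 Introduction

In compressed sensing, a vector $x\in\mathbb R^n$ with $k$ nonzero entries must be reconstructed from $y=Ax$, where $A$ has $m<n$ rows. The standard decoder is basis pursuit:
$$\min_{Az=y}\|z\|_1. \tag{1}$$
For i.i.d. Gaussian matrices with $m/n\to\delta$, Donoho and Tanner [2, 3] determined the *weak threshold* $\mu_W(\delta)$. A signal with random support and signs is recovered with high probability when $k/n$ is below this value, and is not recovered above it. Chen et al. [4] recently proved that a large class of structured matrices has the same threshold.

Khajehnejad et al. [1] crossed the Gaussian threshold with two linear programs. The first is (1), and the second puts a larger weight outside the $k$ largest entries of the first solution. Their proof uses Grassmann angle formulas for Gaussian matrices and a condition on the amplitude density at the origin. They name other matrix ensembles, and an improvement for all amplitudes, as directions for further work.

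Structured matrices present a specific obstacle. The support estimate may be wrong on a small linear fraction of the coordinates, and these errors depend on both $A$ and $x$. They are harmless if no null vector concentrates on a small set. But consider $A=[I\ \ W]$, where $W$ is the normalized Walsh–Hadamard matrix of order $4^j$. It has null vectors with $\sqrt{2n}$ nonzero entries, so the errors could cover the whole support of a null vector.

**Our Contributions.** We overcome this obstacle without changing the algorithm. Theorem 4.1 gives a strict improvement for every *diffuse* matrix sequence. This condition allows concentrated null vectors and asks only that their large entries have small Rademacher complexity. The amplitude distribution needs no density and no moments, provided its support contains the origin. Theorem 4.2 removes that last condition for *flat* matrices, a class containing Gaussian matrices and the structured examples above. In both cases recovery is exact and the gain is a fixed fraction of $n$. The gains we certify are very small, and we do not determine the new thresholds.

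Besides [1], the closest work is [4], which concerns (1) alone. We use its threshold theorem and its fourth moment condition. Xu and Tang [5] proved the Gaussian scaling law used in [1]. Xu and Cho [6] treated constant amplitudes by randomly rescaling the columns of a Gaussian matrix, whereas our matrix is given. Donoho, Johnstone and Montanari [7] showed that nonconvex message passing slightly improves on $\mu_W(\delta)$ over all amplitude laws, for Gaussian matrices and in mean square error. Stojnic [8] emphasized the problem of a universal improvement and the apparent failure of reweighting [9] on binary signals. For LDPC codes, reweighting was shown in [10] to improve the provable bounds on the decoding threshold.

Sections 2 and 3 give the definitions and the model, and Section 4 states the results. Sections 5 and 6 analyze the stages of the algorithm. Section 7 treats arbitrary amplitudes. Section 8 gives examples and shows that a condition on the matrix is necessary. Four proofs are deferred to the appendices.

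## 2 Basic Definitions

Throughout, $A$ is a sequence of real $m\times n$ matrices, deterministic unless stated otherwise. Its null space is $\mathcal N$, the orthogonal projection onto its row space is $H$, and
$$T=\{h\in\mathcal N:\|h\|_1\le n\}.$$
We write $h_K$ for the restriction of $h$ to $K$, and $\overline K$ for the complement of $K$. The vector $h^M$ is obtained by clipping every entry of $h$ to $[-M,M]$. We call $\pi_Mh=h-h^M$ the *peaks* of $h$ at level $M$.

The vectors $\xi$ and $g$ have independent uniform sign entries and independent standard normal entries, respectively. The Rademacher and Gaussian widths of a set are $\mathbb E\sup_z\langle\xi,z\rangle$ and $\mathbb E\sup_z\langle g,z\rangle$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, all other parameters being fixed.

**Definition 1.** The sequence $A$ is *diffuse* if $R(M)\to0$ as $M\to\infty$, where
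$$R(M)=\limsup_{n\to\infty}\frac1n\,\mathbb E\sup_{h\in T}\sum_i\xi_i(h_i-M)_+ .$$

**Definition 2.** The sequence $A$ is *flat* if it has full row rank, $m/n\to\delta\in(0,1)$, and $\bar H=H-\frac mnI$ satisfies, for some constant $C_0$,
$$\max_j\sum_i\bar H_{ij}^4\le \frac{C_0}n,\qquad \max_{i,j}|\bar H_{ij}|\le n^{-1/2+o(1)}. \tag{2}$$

The following criterion is proved in Appendix A. With $Q=-\frac nm\bar H$, it shows that flat sequences are diffuse.

**Lemma 2.1.** *Suppose there are matrices $Q$ with $Qh=h$ for all $h\in\mathcal N$ and $\max_j\sum_iQ_{ij}^4\le C/n$. Then $R(M)\le C'M^{-1/13}$ for $M\ge64$, where $C'$ depends only on $C$.*

We use four standard facts.

- **(F1) Contraction** [11, Ch. 4]. Applying 1-Lipschitz functions to the coordinates of a set does not increase its Rademacher width.
- **(F2) Finite sets** [11, Ch. 3]. A set of $P$ points at mutual Euclidean distance at least $d$ has Gaussian width at least $cd\sqrt{\log P}$, with $c>0$ absolute. A set of $P$ points of norm at most $d$ has Rademacher width at most $d\sqrt{2\log P}$.
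- **(F3) Concentration** [12, Thm. 6.7]. Let $\psi_i$ be independent random 1-Lipschitz functions vanishing at $0$. Let $V$ be the supremum of $\sum_i\psi_i(z_i)$ over a fixed set on which $\|z\|_2\le d$. Then $\mathbb P(V>\mathbb EV+s)\le e^{-s^2/(8d^2)}$.
- **(F4) Gordon's theorem** [13]. If a closed subset of the unit sphere has Gaussian width at most $(1-c)\sqrt m$, with $c>0$ fixed and $m\to\infty$, then w.h.p. it misses the null space of an $m\times n$ Gaussian matrix.

## 3 Signal Model and Problem Description

The signal is built from positive amplitudes $a_1,\dots,a_k$. They are placed at $k$ distinct positions, drawn uniformly and in random order, and receive independent uniform signs. The amplitudes are either a deterministic list or i.i.d. samples from a law $F$ on $(0,\infty)$. We say that $F$ *reaches the origin* if $F((0,s])>0$ for every $s>0$.

For a sign pattern $\sigma\in\{0,\pm1\}^n$ with support $K$, put
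$$\Phi_\sigma(h)=\langle\sigma,h\rangle-\|h_{\overline K}\|_1=2\sum_i(\sigma_ih_i)_+-\|h\|_1 .$$
This function is concave and 1-Lipschitz in $\ell_1$, and $\Phi_\sigma(h)=\Phi_\sigma(h^M)+\Phi_\sigma(\pi_Mh)$. If $x$ has pattern $\sigma$, then
$$\|x\|_1-\|x-h\|_1\le\Phi_\sigma(h), \tag{3}$$
with equality for small $h$. Hence $x$ is the unique solution of (1) exactly when $\Phi_\sigma<0$ on $\mathcal N\setminus\{0\}$. We then call $\sigma$ *recoverable*.

A *$p$-pattern* has independent entries, equal to $+1$ and $-1$ with probability $p/2$ each and to $0$ otherwise. The weak threshold of $A$ is
$$\mu=\sup\{p:\text{a $p$-pattern is recoverable w.h.p.}\}.$$
Adding nonzero entries to a pattern can only increase $\Phi_\sigma$. If $k\le(p-c)n$ with $c>0$, the pattern of our signal can be coupled so that w.h.p. it is contained in a $p$-pattern. The reverse containment is possible if $k\ge(p+c)n$. Thus both models give the same threshold. A recoverable support indexes independent columns, so $\mu\le\limsup m/n$.

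By [4, Theorem 1], every flat sequence has $\mu=\mu_W(\delta)$, and (1) fails w.h.p. when $k/n\to p\in(\mu,1)$. Here $\mu=\mu_W(\delta)$ is determined by
$$\delta=\min_{\alpha>0}\left\{\mu(1+\alpha^2)+(1-\mu)\,\mathbb E(|g_1|-\alpha)_+^2\right\}. \tag{4}$$
Our goal is exact recovery at $k=(1+\epsilon_0)\mu n$ for a fixed $\epsilon_0>0$.

## 4 Two-Step Weighted $\ell_1$ Algorithm

> **Algorithm 1** [1]. Input: $A$, $y$, $k$ and a weight $\omega>1$.
> 1. Compute a solution $\hat x$ of (1).
> 2. Let $L$ index the $k$ entries of $\hat x$ of largest magnitude.
> 3. Output a minimizer of $\|z_L\|_1+\omega\|z_{\overline L}\|_1$ subject to $Az=y$.

Our results hold however ties are resolved.

**Theorem 4.1 (Diffuse matrices).** *Let $A$ be diffuse with weak threshold $\mu<1$. Then $\mu>0$. Let $1<\omega<2/\mu-1$, and let the amplitudes be i.i.d. from a law $F$ that reaches the origin. There is $\epsilon_0>0$ such that Algorithm 1 recovers $x$ exactly w.h.p. whenever $k\le(1+\epsilon_0)\mu n$. The constant $\epsilon_0$ depends only on $\mu$, $\omega$, $F$ and the rate at which $R(M)\to0$.*

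**Theorem 4.2 (Flat matrices, arbitrary amplitudes).** *Let $A$ be flat and let $1<\omega<2/\mu_W(\delta)-1$. There is $\epsilon_0=\epsilon_0(\delta,\omega,C_0)>0$ such that, for every sequence of amplitude lists with $k\le(1+\epsilon_0)\mu_W(\delta)n$, Algorithm 1 recovers $x$ exactly w.h.p.*

At $\delta=1/2$, for example, every $\omega\in(1,9]$ is allowed. Section 5 shows that $L$ is close to $K$, and Section 6 shows that Step 3 succeeds simultaneously for all sets close to $K$. This simultaneous statement handles the dependence of $L$ on the data. The two proofs are completed in Sections 6 and 7, respectively.

## 5 Approximate Support Recovery, Steps 1 and 2

Unless stated otherwise, $A$ is now diffuse and $\mu<1$. We begin with an inequality from the proof of [1, Lemma 5.1].

**Lemma 5.1.** $\|x_{K\setminus L}\|_1\le\|x-\hat x\|_1$.

*Proof.* Pair each $i\in K\setminus L$ with a distinct $j\in L\setminus K$. Since $|\hat x_i|\le|\hat x_j|$ and $x_j=0$, we have $|x_i|\le|x_i-\hat x_i|+|x_j-\hat x_j|$. Sum over the pairs. ∎

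To bound $\|x-\hat x\|_1$, we first control the peaks of null vectors and then derive a scaling law.

### 5.1 Peaks of Null Vectors

Diffuseness implies that peaks cannot align with a random pattern. Appendix B proves this in the following form.

**Lemma 5.2.** *For every $u>0$ there is $M_0$ such that, for each $M\ge M_0$ and $p\in(0,1)$, a $p$-pattern w.h.p. satisfies*
$$\sum_i(\sigma_it_i)_+\le\frac p2\|t\|_1+un\qquad\text{for all }h\in T,\ t=\pi_Mh. \tag{5}$$
*In particular, $\Phi_\sigma(t)\le-(1-p)\|t\|_1+2un$.*

Take $u=1/8$. For $h\in\mathcal N$ with $\|h\|_1=n$, we get $\sum_i(\sigma_ih_i)_+\le M|K|+pn/2+n/8$. For small $p$ this is w.h.p. below $n/2$. Hence $\mu>0$.

Peaks therefore lower $\Phi_\sigma$. They might still allow the clipped part of a null vector to do better than it otherwise could. The next lemma excludes this. The idea is to group null vectors with nearly equal peaks and subtract two members of a group, one favorable to $\sigma$ and one favorable to $-\sigma$. Define
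$$Z(B,u)=\{z:\ \|z\|_\infty\le B,\ \ \operatorname{dist}_{\ell_1}(z,T)\le un,\ \ \|Hz\|_2\le u\sqrt n\}.$$

**Lemma 5.3 (Peak cancellation).** *Let $A$ be arbitrary. Let $\Psi(z)=\sum_i\psi_i(z_i)$, where the $\psi_i$ are i.i.d. from a finite set of concave 1-Lipschitz functions vanishing at $0$. Assume that $\psi_i(-\,\cdot)$ has the same law as $\psi_i$. For every $u\in(0,1)$ and $M_0$, there is $B=B(u,M_0)\ge1$ such that w.h.p. every $h\in T$ admits a power of two $M\in[M_0,B]$ with*
$$\Psi(h^M)\le\mathbb E\max_{Z(B,u)}\Psi+un .$$

*Proof.* For $h\in T$,
$$\sum_{j\ge1}2^{-j}\|h^{2^j}\|_2^2=\sum_i\sum_{j\ge1}\min\{2^{-j}h_i^2,2^j\}\le4n .$$
Choose $j_0$ with $2^{j_0}\ge\max\{M_0,(9e/u^2)^2\}$. Then choose $j_1$ with $\sum_{j=j_0}^{j_1}u^2/(24j)>4$, and set $B=2^{j_1}$. Every $h\in T$ has a level $M=2^j$, with $j_0\le j\le j_1$, at which
$$\|h^M\|_2^2\le\frac{u^2Mn}{24j}. \tag{6}$$

Fix $j$ and consider the vectors $h\in T$ satisfying (6). Their peaks $t=\pi_Mh$ have at most $s=\lfloor n/M\rfloor$ nonzero entries. Also $\|t\|_1\le n$, and $Ht=-Hh^M$ has Euclidean norm at most $\sqrt{Mn}$. For each support of size $s$, both $t$ and $Ht$ lie in spaces of dimension at most $s$. Volumetric covering therefore partitions these vectors $h$ into at most
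$$\binom ns\left(\frac3u\right)^s\left(\frac{3\sqrt M}u\right)^s\le\left(\frac{9eM^{3/2}}{u^2}\right)^{n/M}\le e^{2jn/M}$$
deterministic cells, within each of which
$$\|t-t'\|_1\le2un,\qquad\|H(t-t')\|_2\le2u\sqrt n .$$

For one cell, let $V=\sup_h\Psi(h^M)$ and $V'=\sup_h\Psi(-h^M)$. These have the same law. If $h,h'$ belong to the cell, then
$$\tfrac12(h^M-h'^M)=\tfrac12(h-h')-\tfrac12(t-t')\in Z(B,u).$$
Concavity gives $(V+V')/2\le\max_{Z(B,u)}\Psi$, so $\mathbb EV\le\mathbb E\max_{Z(B,u)}\Psi$. By (F3) and (6),
$$\mathbb P(V>\mathbb EV+un)\le e^{-3jn/M}.$$
A union bound over the cells and the finitely many levels finishes the proof. ∎

Let $D(\sigma)=n^{-1}\max_T\Phi_\sigma\in[0,1]$. It vanishes on recoverable patterns. For a $p$-pattern with $p\ge\mu$, we claim that
$$D(\sigma)\le p/\mu-1+o_{\mathbb P}(1). \tag{7}$$
Fix $0<p'<\mu$ and keep each nonzero entry of $\sigma$ independently with probability $\theta=p'/p$. The result $\sigma'$ is a $p'$-pattern, so $\mathbb ED(\sigma')\to0$. For every $h\in T$,
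$$\theta\Phi_\sigma(h)-(1-\theta)\|h\|_1=\mathbb E[\Phi_{\sigma'}(h)\mid\sigma]\le n\,\mathbb E[D(\sigma')\mid\sigma]=o_{\mathbb P}(n).$$
Letting $p'\uparrow\mu$ proves (7).

**Lemma 5.4.** *For every $u>0$ there is $M_1$ such that, for each $M\ge M_1$ and $p\in[\mu,1)$, a $p$-pattern w.h.p. satisfies*
$$\Phi_\sigma(h)+(1-p)\|\pi_Mh\|_1\le(p/\mu-1+u)n\qquad\text{for all }h\in T. \tag{8}$$

*Proof.* We may assume $u<1$. Apply Lemmas 5.2 and 5.3 with tolerance $u'=u/5$ and $\Psi=\Phi_\sigma$. On $Z(B,u')$ we have $\Phi_\sigma\le nD(\sigma)+u'n$. At the level $M'\le B$ supplied for $h$,
$$\Phi_\sigma(h)=\Phi_\sigma(h^{M'})+\Phi_\sigma(\pi_{M'}h)\le(\mathbb ED+4u')n-(1-p)\|\pi_{M'}h\|_1 .$$
Now use (7) and take $M_1=B$, since $\|\pi_Mh\|_1$ decreases with $M$. ∎

### 5.2 Scaling Law of $\ell_1$ Minimization

Slightly above the weak threshold, every null vector still has a fixed share of its mass outside the support.

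**Lemma 5.5.** *There are $r,\eta>0$ such that, for every $p\le\mu+r$, the support $K$ of a $p$-pattern w.h.p. satisfies*
$$\|h_{\overline K}\|_1\ge\eta\|h\|_1\qquad\text{for all }h\in\mathcal N. \tag{9}$$

The proof is in Appendix C. In outline, at density $\mu+2r$ the null vectors nearly supported on $K$ have metric entropy $O(r^2\log^2(1/r))\,n$. Deleting a random fraction $r$ of $K$ exposes mass of any fixed such vector, except with probability $e^{-crn}$. For small $r$, a union bound succeeds. Random deletion is also used in [4] to obtain (9) below the threshold.

The next result plays the role of the Gaussian scaling law in [1, 5]. Its proof is a sprinkling argument, similar to the LP excess lemma of [14].

**Theorem 5.1 (Scaling law).** *For $p<\mu$, a $p$-pattern w.h.p. satisfies $\Phi_\sigma(h)\le-\frac\eta2(\mu-p)\|h\|_1$ for all $h\in\mathcal N$.*

*Proof.* Replace each zero of $\sigma$ independently by a uniform sign with probability $\theta=\frac34(\mu-p)$. The new pattern $\sigma'$ has density below $\mu$. For all $h\in T$,
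$$\Phi_\sigma(h)+\theta\|h_{\overline K}\|_1=\mathbb E[\Phi_{\sigma'}(h)\mid\sigma]\le n\,\mathbb E[D(\sigma')\mid\sigma]=o_{\mathbb P}(n).$$
Apply (9) when $\|h\|_1=n$, and use homogeneity. ∎

**Theorem 5.2 (Approximate support recovery).** *Suppose $F$ reaches the origin. For every $\beta>0$ there is $\epsilon>0$ such that $|K\setminus L|\le2\beta n$ w.h.p. whenever $k\le(\mu+\epsilon)n$.*

*Proof.* We may assume $k\ge2\beta n$. Choose $\tau>0$ with $F((0,\tau])\le\beta/2$, and put
$$\tau'=\beta\eta\tau/16,\qquad q=F((0,\tau'])>0,\qquad\epsilon=\min\{q\beta,\mu\}/4 .$$
W.h.p. at most $\beta n$ amplitudes are at most $\tau$, and at least $4\epsilon n$ are at most $\tau'$.

Obtain $x'$ from $x$ by deleting its $\lceil3\epsilon n\rceil$ smallest nonzero entries, breaking ties by their order in the amplitude list. Then $\|x-x'\|_1\le4\epsilon\tau'n$. The pattern $\sigma'$ of $x'$ is uniform, with at most $(\mu-2\epsilon)n$ nonzero entries. Theorem 5.1 at $p=\mu-\epsilon$ therefore applies to it by coupling. For $h=x-\hat x$, optimality and (3) give
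$$0\le\|x\|_1-\|x-h\|_1\le\Phi_{\sigma'}(h)+2\|x-x'\|_1\le-\tfrac12\eta\epsilon\|h\|_1+8\epsilon\tau'n .$$
Thus $\|h\|_1\le\beta\tau n$. By Lemma 5.1, at most $\beta n$ entries of $K\setminus L$ have magnitude above $\tau$. At most $\beta n$ others remain. ∎

## 6 Perfect Recovery, Step 3

We now allow the errors in $L$ to fall anywhere, including on the peaks of a null vector. The peak term in (8) compensates for them.

**Theorem 6.1.** *Let $1<\omega<2/\mu-1$. There are $\beta_0,\epsilon>0$ such that, for $k\le(\mu+\epsilon)n$, the following holds w.h.p. over the pattern. For all amplitudes and every set $L$ with $|K\triangle L|\le\beta_0n$, the signal $x$ is the unique minimizer in Step 3.*

*Proof.* Put $\gamma=\omega-1$ and $c=\frac12\min\{\gamma,\,1-\mu-\gamma\mu/2\}$. The assumption on $\omega$ gives $c>0$. Choose $u>0$ with $\omega u\le c\eta/4$. Take $M$ large enough for Lemmas 5.2 and 5.4, and set $\beta_0=c\eta/(4\gamma M)$. Finally, choose $\epsilon>0$ so that $p=\mu+2\epsilon$ satisfies
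$$p\le\mu+r,\qquad p/\mu-1\le c\eta/4,\qquad1-p-\gamma p/2\ge c .$$

The objective in Step 3 is $\|z\|_1+\gamma\|z_{\overline L}\|_1$. Let $h\in\mathcal N$ have $\|h\|_1=n$, and put $t=\pi_Mh$. The derivative of the objective at $x$ in direction $-h$ is
$$-\Phi_\sigma(h)+\gamma\Big(\|h_{\overline K\setminus L}\|_1-\sum_{i\in K\setminus L}\sigma_ih_i\Big).$$
Since $\sigma_ih_i\le M+(\sigma_it_i)_+$ and $\|h_{\overline K\setminus L}\|_1\ge\|h^M_{\overline K}\|_1-M|L\setminus K|$, this derivative is at least
$$-\Phi_\sigma(h)+\gamma\Big(\|h^M_{\overline K}\|_1-\sum_i(\sigma_it_i)_+-M\beta_0n\Big). \tag{10}$$

Expression (10) depends on neither $L$ nor the amplitudes, and it decreases when the pattern is enlarged. We may therefore evaluate it on a $p$-pattern. By (5) and (8), w.h.p. it is at least
$$\left(1-p-\frac{\gamma p}2\right)\|t\|_1+\gamma\|h^M_{\overline K}\|_1-\frac34c\eta n\ \ge\ c\|h_{\overline K}\|_1-\frac34c\eta n$$
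for all such $h$. By (9), this is positive. Every nonzero feasible direction thus has positive derivative, and convexity proves the claim. ∎

*Proof of Theorem 4.1.* We showed $\mu>0$ after Lemma 5.2. Since $|L|=|K|$, we have $|K\triangle L|=2|K\setminus L|$. Apply Theorem 5.2 with $\beta=\beta_0/4$, and then Theorem 6.1. Let $\epsilon_0\mu$ be the smaller of their two values of $\epsilon$. The matrix enters the constants only through $\mu$ and the choice of $M_0$ in Lemma 5.2. ∎

## 7 Generalization to Arbitrary Amplitudes

Small amplitudes were needed only in Theorem 5.2. For flat matrices, we replace them by a gain that (3) discards: an error which overshoots an entry of $x$ increases the $\ell_1$ norm again.

Fix $\beta\in(0,\mu)$. A *marked $p$-pattern* is a $p$-pattern in which each nonzero entry is marked independently with probability $\beta/p$. With $S$ the marked set, define
$$\Psi(h)=\Phi_\sigma(h)-2\sum_{i\in S}(\sigma_ih_i-1)_+ .$$
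For either sign $s$, the contributions of a zero, a marked and an unmarked coordinate are ordered:
$$-|h_i|\ \le\ 1-|1-sh_i|\ \le\ sh_i. \tag{11}$$
The function $\Psi$ satisfies the hypotheses of Lemma 5.3.

**Lemma 7.1.** *Let $A$ be flat and $\zeta>0$. There are arbitrarily small $\epsilon>0$, determined by $\delta,\beta,\zeta$ alone, such that a marked $(\mu+\epsilon)$-pattern w.h.p. satisfies $\max_T\Psi\le\zeta\epsilon n$.*

Appendix D proves this first for Gaussian matrices. It then transfers the bound using a universality theorem for strongly convex regression [15]. That theorem does not control concentrated null vectors, and Lemma 5.3 supplies the missing step.

**Theorem 7.1 (Approximate support recovery, arbitrary amplitudes).** *Let $A$ be flat and $\beta\in(0,\mu)$. There is $\epsilon'=\epsilon'(\delta,C_0,\beta)>0$ such that $|K\setminus L|\le4\beta n$ w.h.p. for every sequence of amplitude lists with $k\le(\mu+\epsilon')n$.*

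*Proof.* Take $\epsilon\le r$ from Lemma 7.1 with $\zeta=\eta\beta/4$. Consider a marked $p$-pattern with $p=\mu+\epsilon/2$. Turn each zero independently into an unmarked uniform sign with probability $\theta=\epsilon/(2(1-p))$. This gives a marked $(\mu+\epsilon)$-pattern, with function $\Psi'$. Since $0\le\max_T\Psi'\le n$, conditional averaging gives
$$\Psi(h)+\theta\|h_{\overline K}\|_1\le\zeta\epsilon n+o_{\mathbb P}(n)\qquad\text{uniformly on }T.$$
By (9), w.h.p. $\Psi(h)<0$ for every null vector with $\|h\|_1=\beta n$. As $\Psi$ is concave and $\Psi(0)=0$, it follows that
$$h\in\mathcal N,\ \Psi(h)\ge0\quad\Longrightarrow\quad\|h\|_1<\beta n. \tag{12}$$

Set $\epsilon'=\epsilon/4$. We may assume $k>4\beta n$. Mark the $\lceil2\beta n\rceil$ smallest nonzero entries of $x$, with ties broken by list order. Let $\tau$ be the largest marked magnitude and $\Psi_0$ the corresponding function.

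Generate this marked pattern and the marked $p$-pattern from one random ordering of the coordinates and one sign sequence. In both, list the unmarked nonzero entries first, then the marked entries, then the zeros. W.h.p. the $p$-pattern has more nonzero entries and more unmarked nonzero entries. Then $\Psi_0\le\Psi$ by (11).

For $0<a\le\tau$ and real $b$, we have $a-|a-b|=\min\{b,2a-b\}\le\tau-|\tau-b|$. Thus, with $h=x-\hat x$,
$$0\le\|x\|_1-\|x-h\|_1\le\tau\Psi_0(h/\tau)\le\tau\Psi(h/\tau).$$
By (12), $\|h\|_1<\beta\tau n$. Unmarked nonzero entries have magnitude at least $\tau$, so Lemma 5.1 gives $|K\setminus L|\le\lceil2\beta n\rceil+\beta n\le4\beta n$. ∎

*Proof of Theorem 4.2.* By Lemma 2.1, $A$ is diffuse at a rate determined by $\delta$ and $C_0$. Its threshold is $\mu_W(\delta)$. Apply Theorem 7.1 with $\beta=\min\{\beta_0/8,\mu/2\}$, and then Theorem 6.1. ∎

## 8 Examples

**Flat matrices.** For a tight frame with unit columns, $H=\frac mnA^{\mathsf T}A$. Coherence $O(n^{-1/2})$ therefore implies (2). When $m/n\to\delta\in(0,1)$, this covers real equiangular tight frames and unions of real mutually unbiased bases, including $[I\ \ W]$.

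Next, sample $m$ rows uniformly from an orthogonal matrix with entries $O(n^{-1/2})$. The first bound in (2) holds w.h.p. by [4, Proposition 3]. Each $H_{ij}$ is a sum of $m$ terms of size $O(1/n)$, sampled without replacement. Hoeffding's inequality gives $\max|\bar H_{ij}|=O(\sqrt{\log n/n})$ w.h.p.

Gaussian matrices satisfy the first bound w.h.p. by [4, Proposition 4]. They satisfy the second almost surely, by polarization and concentration of the beta variable $v^{\mathsf T}Hv$ for fixed unit vectors $v$.

The theorems apply to these random matrices by conditioning. Indeed, the failure probability tends to zero uniformly over matrices obeying fixed bounds in (2), since otherwise one could select a deterministic sequence contradicting the theorems. In particular, Theorem 4.2 contains the main theorem of [1].

**Other diffuse matrices.** With $Q=I-A^{\mathsf T}A$, Lemma 2.1 covers every matrix with unit columns and coherence $O(n^{-1/2})$, whether or not it is tight. Its hypothesis survives appending arbitrary rows. Conjugating $Q$ shows that it also survives rescaling the columns by factors bounded above and below. The threshold of such a matrix need not be $\mu_W(\delta)$.

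**A condition on the matrix is necessary.** Fix $a\in(0,1)$, and let $\mathcal N$ be spanned by $w=(an,1,\dots,1)$. Then $R(M)\le a$ for $M\ge1$. For a $p$-pattern, $\Phi_\sigma(\pm w)\le(a-1+p)n+o_{\mathbb P}(n)$, so $\mu\ge1-a$.

Now let $k/n\to p\in(1-a,1)$, with amplitudes drawn from any $F$. With probability tending to $p$, we have $x_1\ne0$, say $x_1>0$. Put $s_0=x_1/(an)$. Only $o_{\mathbb P}(n)$ amplitudes are at most $2s_0$. Hence $\sum_{i\ge2}|x_i-s|$ has slope $(1-p)n+o_{\mathbb P}(n)$ on $0<s<2s_0$, which lies strictly between $0$ and $an$. The remaining term $|x_1-san|$ changes slope from $-an$ to $an$ at $s_0$. Thus Step 1 returns $x-s_0w\ne x$.

It follows that $1\notin L$ and $|K\triangle L|=o_{\mathbb P}(n)$. In Step 3, all these slopes are multiplied by $\omega$, up to $o_{\mathbb P}(n)$, so the same wrong vector is returned. Both decoders therefore have threshold $1-a$. Hence the condition $R(M)\to0$ cannot be relaxed to $\limsup_M R(M)\le a$ for any fixed $a>0$.

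## 9 Conclusion

One reweighting step raises the weak threshold by a fixed factor even when the null space contains very sparse vectors. For flat matrices, the gain holds for all amplitudes. Since the certified gain is very small, this is compatible with the absence of a visible gain for $\pm1$ signals reported in [1]. We have not determined the exact improved threshold for structured matrices, or whether the upper bound on $\omega$ is needed. We also do not know whether arbitrary amplitudes can be allowed for every diffuse matrix.

## Appendix A. Proof of Lemma 2.1

We use randomized rounding, a form of Maurey's empirical method (compare [16]). Put $f_\lambda(s)=\min\{(s-\lambda)_+,\lambda\}$, so that
$$(s-M)_+=\sum_{j\ge0}f_{2^jM}(s).$$
Since $h=Qh$, every $h\in T$ has $\|h\|_\infty\le C^{1/4}n^{3/4}$. Only levels $\lambda$ below this value contribute. Fix such a level $\lambda\ge64$ and set $\Lambda=\lambda^{7/6}$. For large $n$, we have $\Lambda\le n$ at all these levels.

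Given $h\in T$, round its entries independently and without bias to adjacent multiples of $\Lambda$, obtaining $h'$. Then $\mathbb E\|h'\|_1\le n$. The rounding errors are bounded by $\Lambda$ and have variances $v_j\le\Lambda|h_j|$. Therefore
$$\mathbb E\|Qh'-h\|_4^4\le3\sum_{j,l}v_jv_l\sum_iQ_{ij}^2Q_{il}^2+\Lambda^2\sum_jv_j\sum_iQ_{ij}^4\le3C\Lambda^2n+C\Lambda^3\le4C\Lambda^2n .$$
By Markov's inequality, some $h'\in\Lambda\mathbb Z^n$ has $\|h'\|_1\le3n$ and $\|z-h\|_4^4\le12C\Lambda^2n$, where $z=Qh'$.

Let $\kappa=\lambda^{5/6}\le\lambda/2$. If $|z_i-h_i|\le\kappa$, then $f_\lambda(z_i)$ and $f_\lambda(h_i)$ can differ only when $|h_i|\ge\lambda/2$. Treating the other coordinates with the fourth moment bound, we get
$$\|f_\lambda(z)-f_\lambda(h)\|_1\le\frac{2n\kappa}\lambda+\frac{12C\Lambda^2n}{\kappa^3}=(2+12C)\lambda^{-1/6}n .$$
In particular, $\|f_\lambda(z)\|_2^2\le(3+12C)\lambda n$.

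With $s=\lfloor3n/\Lambda\rfloor$, the number of possible vectors $h'$ is at most $\binom{2n+s}s\le(e\Lambda)^{3n/\Lambda}$. By (F2), the Rademacher width of $f_\lambda(T)$ is at most
$$(2+12C)\lambda^{-1/6}n+n\sqrt{6(3+12C)\lambda^{-1/6}\log(e\Lambda)}=O(\lambda^{-1/13}n).$$
Summing over $\lambda=2^jM$ proves the lemma. ∎

## Appendix B. Proof of Lemma 5.2

For $t=\pi_Mh$, the quantity $X_M(h)=\sum_i(\sigma_it_i)_+-\frac p2\|t\|_1$ equals
$$\sum_i\left(\mathbf 1_{\{\sigma_i=1\}}-\tfrac p2\right)(h_i-M)_++\sum_i\left(\mathbf 1_{\{\sigma_i=-1\}}-\tfrac p2\right)(-h_i-M)_+ .$$
Let $b_i$ be independent indicators and $b_i'$ independent copies. For any bounded set of vectors $f$ and either sign, symmetrization and (F1) give
$$\mathbb E\sup_f\pm\sum_i(b_i-\mathbb Eb_i)f_i\le\mathbb E\sup_f\sum_i\xi_i|b_i-b_i'|f_i\le\mathbb E\sup_f\sum_i\xi_if_i .$$
Since $0\in T=-T$, the variable $Y_M=n^{-1}\sup_T|X_M|$ satisfies $\limsup_n\mathbb EY_M\le4R(M)$.

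For $M'>M$, let $Y=n^{-1}\sup_T|X_M-X_{M'}|$. Changing one entry of $\sigma$ changes $Y$ by at most $M'/n$. The bounded differences inequality gives $Y-\mathbb EY\to0$ in probability. Also $Y_M\le Y+Y_{M'}$ and $\mathbb EY\le\mathbb EY_M+\mathbb EY_{M'}$. For every $v>0$, Markov's inequality now gives
$$\limsup_n\mathbb P\big(Y_M>4R(M)+4R(M')+2v\big)\le4R(M')/v .$$
Letting $M'\to\infty$ shows that $Y_M\le4R(M)+o_{\mathbb P}(1)$. Choose $M_0$ so that $4R(M)<u$ for all $M\ge M_0$. ∎

## Appendix C. Proof of Lemma 5.5

Take $M\ge1$ from Lemma 5.4 with $u=(1-\mu)/32$. Constants $C$ below depend only on $\mu$ and $M$. Let $r>0$ be small enough that $\rho=3r/\mu$ satisfies $2\rho\le u$. Let $K$ be the support of a $p$-pattern with $p=\mu+2r$, and define
$$T_K(s)=\{h\in T:\|h_{\overline K}\|_1\le sn\}.$$

**Two properties of $K$.** Average (8) over $h$ and $-h$. For $h\in T_K(\rho)$, this gives $(1-p)\|\pi_Mh\|_1\le(2\rho+u)n$. Since $1-p\ge(1-\mu)/2$, w.h.p.
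$$\|\pi_Mh\|_1\le n/8\qquad\text{for all }h\in T_K(\rho). \tag{13}$$
By (7) and the boundedness of $D$, w.h.p. $\mathbb E[D(\sigma)\mid K]\le\rho$. If $\sigma$ agrees with $\xi$ on $K$, then $\langle\xi,h\rangle\le\Phi_\sigma(h)+2\|h_{\overline K}\|_1$. Hence w.h.p.
$$\mathbb E_\xi\sup_{h\in T_K(\rho)}\langle\xi,h\rangle\le3\rho n. \tag{14}$$
Both (13) and (14) concern $K$ alone. Fix a set $K$ satisfying them.

**Covering.** Suppose $P$ points of $T_K(\rho)$ are pairwise more than $n/2$ apart in $\ell_1$. By (13), their clipped versions are at least $n/4$ apart in $\ell_1$, and hence at least $\sqrt n/4$ apart in $\ell_2$. By (F1) and (14), the clipped set has Rademacher width at most $3\rho n$.

Split $g=g^b+\pi_bg$ with $b=\sqrt{2\log(1/r)}$, and apply (F1) conditionally on the magnitudes $|g_i|$. The Gaussian width of the clipped set is at most
$$3b\rho n+Mn\,\mathbb E(|g_1|-b)_+\le3b\rho n+Mrn .$$
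By (F2), $\log P\le Cr^2\log(1/r)\,n$.

For $s\le\rho/4$, let $\mathcal C_s$ be a maximal $n/2$-separated subset of $T_K(s)$. It obeys this bound, and
$$T_K(s)\subset\mathcal C_s+\tfrac12T_K(4s).$$
Put $J=\lceil\log_2(8/r)\rceil$ and $\eta=4^{-J}\rho\le r/8$. Iterating the inclusion $J$ times covers $T_K(\eta)$ by $\ell_1$ balls of radius $rn/8$. The logarithm of their number is at most $Cr^2\log^2(1/r)\,n$. Fix $r$ so small that this is at most $rn/(32M)$.

**Deletion.** Retain only the centers $z$ whose balls contain some $h\in T_K(\eta)$ with $\|h\|_1=n$. By (13), each satisfies
$$\sum_{i\in K}\min\{|z_i|,M\}\ge n-\frac n8-\eta n-\frac{rn}8\ge\frac n2 .$$
Form $\Gamma\subset K$ by selecting each element independently with probability $r$. Chernoff's bound gives
$$\mathbb P(\|z_\Gamma\|_1<rn/4)\le e^{-rn/(16M)}.$$
A union bound over the centers shows that w.h.p. $\|h_\Gamma\|_1\ge rn/8\ge\eta n$ for every $h\in T_K(\eta)$ of norm $n$. Every other null vector of norm $n$ already has $\|h_{\overline K}\|_1>\eta n$.

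Thus $K\setminus\Gamma$ satisfies (9) w.h.p. It contains each coordinate independently with probability $(\mu+2r)(1-r)\ge\mu+r$. Smaller densities follow by monotonicity. ∎

## Appendix D. Proof of Lemma 7.1

We use the following special case of the theorem of Dudeja, Sen and Lu.

**Theorem D.1 ([15, Theorem 1]).** *Let $H_1,H_2$ be sequences of rank $m$ orthogonal projections, with $m/n\to\delta$, that satisfy the second bound in (2). Let $x^{(1)},x^{(2)}$ have independent uniform signs and the same magnitudes, drawn i.i.d. from a fixed bounded law on $[0,\infty)$. Fix $s,\lambda>0$, put $\varrho(z)=\|z\|_1+\lambda\|z\|_2^2$, and let $z_\ell(s)$ attain*
$$G_\ell(s)=\min_z\left\{\tfrac12\|H_\ell(z-x^{(\ell)})\|_2^2+s\varrho(z)\right\}.$$
*Then $\varrho(z_1(s))-\varrho(z_2(s))=o_{\mathbb P}(n)$.*

To match the setting of [15], take sensing matrices with orthonormal rows and absorb the random column signs into the signal. The conditions there on powers of the Gram matrix reduce to the stated bound because $H_\ell^j=H_\ell$.

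The envelope theorem gives $G_\ell(s)=\int_0^s\varrho(z_\ell(s'))\,ds'$, and the integrand is at most $\varrho(x^{(\ell)})=O(n)$. Dominated convergence therefore yields
$$G_1(s)-G_2(s)=o_{\mathbb P}(n). \tag{15}$$

**The Gaussian bound.** Let $\alpha>0$ attain (4). For large $b$, set
$$\kappa=\beta\,\mathbb P(g_1>b),\qquad\epsilon=\frac{\alpha b\kappa}{1+\alpha^2}.$$
As $b\to\infty$, both $\epsilon$ and $\kappa/\epsilon$ tend to zero. We may thus assume $4\kappa\le\zeta\epsilon$, with $\epsilon$ as small as desired.

Given a marked $(\mu+\epsilon)$-pattern and an independent $g$, call $i$ *exceptional* if it is marked and $\sigma_ig_i>b$. Define $v_i=0$ at exceptional coordinates and $v_i=\sigma_i$ on the rest of $K$. Off $K$, let $v_i$ be $-g_i/\alpha$ clipped to $[-1,1]$. At an exceptional coordinate, replacing $\sigma_i$ by $0$ lowers $(g_i+\alpha v_i)^2$ by at least $2\alpha b$. Hence
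$$\mathbb E(g_i+\alpha v_i)^2\le\delta+\epsilon(1+\alpha^2)-2\alpha b\kappa=\delta-\epsilon(1+\alpha^2).$$

For every $h$, $\Psi(h)$ is at most $\langle v,h\rangle$ plus the number of exceptional coordinates. That number is w.h.p. at most $2\kappa n$. On this event, $\Psi(h)\ge2\kappa n$ implies $\langle v,h\rangle\ge0$, and therefore
$$\langle g,h\rangle\le\|g+\alpha v\|_2\|h\|_2 .$$
On the complementary event, use $\langle g,h\rangle\le\|g\|_2\|h\|_2$. It follows that, w.h.p. over the pattern, the closure of $\{h/\|h\|_2:\Psi(h)\ge2\kappa n\}$ has Gaussian width at most $\sqrt{(\delta-\epsilon)n}$. By (F4), the null space $\mathcal N_2$ of an independent Gaussian matrix w.h.p. satisfies
$$\sup_{\mathcal N_2}\Psi\le2\kappa n. \tag{16}$$

**Transfer to $A$.** Put $u=\kappa/4$. Take $M_0$ from Lemma 5.2 and $B$ from Lemma 5.3. Clipping can only reduce the overshoot term in $\Psi$, so $\Psi(h)\le\Psi(h^M)+\Phi_\sigma(\pi_Mh)$. The two lemmas give, w.h.p.,
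$$\max_T\Psi\le\mathbb E\max_{Z(B,u)}\Psi+3un. \tag{17}$$

Let $\tilde x$ have pattern $\sigma$, with magnitude $1$ on $S$ and $B$ on $K\setminus S$. Then
$$\|\tilde x\|_1-\|\tilde x-z\|_1\le\Psi(z),$$
with equality when $\|z\|_\infty\le B$. Apply (15) to signals with the law of $\tilde x$, taking $s=u/2$ and $\lambda=u/(4B^2)$. Let $H_1=H$, and let $H_2$ be the Gaussian row space projection. As noted in Section 8, $H_2$ satisfies the hypothesis almost surely.

For $z\in Z(B,u)$, testing the first problem at $\tilde x-z$ gives
$$\tfrac2uG_1(u/2)\le\|\tilde x-z\|_1+2un=\|\tilde x\|_1-\Psi(z)+2un .$$
In the second problem, $z-H_2z\in\mathcal N_2$ for every $z$. Thus (16) gives
$$\Psi(z)\le2\kappa n+\sqrt n\,\|H_2z\|_2\le(2\kappa+u)n+\tfrac1u\|H_2z\|_2^2 .$$
Consequently, w.h.p.,
$$\tfrac2uG_2(u/2)\ge\|\tilde x\|_1-(2\kappa+u)n .$$

The two signals have the same $\ell_1$ norm, so (15) yields
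$$\max_{Z(B,u)}\Psi\le(2\kappa+3u)n+o_{\mathbb P}(n).$$
This maximum lies in $[0,2n]$, so its expectation obeys the same bound up to $o(n)$. By (17), w.h.p.
$$\max_T\Psi\le(2\kappa+6u+o(1))n\le4\kappa n\le\zeta\epsilon n .\qquad∎$$
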